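\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pmin}{\mathcal{P}_{\min}}
\newcommand{\tPmin}{\tilde{\mathcal{P}}_{\min}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Inheritance of $k$-Monotonicity for Partition Restricted Games:
Unanimity Games Suffice for $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correspondence on a finite set of players assigns a partition to each coalition,
and the associated restricted game gives a coalition the total worth of its blocks.
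For every $k\geq 3$, we characterize the correspondences under which all $k$-monotone games
have $k$-monotone restricted games.
The answer does not depend on $k$.
It is necessary and sufficient that the correspondence commute with intersection or, equivalently,
that the restricted games of two-player unanimity games be convex.
Convexity, the case $k=2$, is therefore the only level of Choquet's hierarchy
at which unanimity games do not decide inheritance.
We also determine the extent of this exception.
Under a correspondence commuting with intersection, a convex game has a convex restricted game
whenever the complementarity of two players never drops below one third of its value
as the surrounding coalition grows.
The constant $1/3$ is optimal.
\end{abstract}

\section{Introduction}

Let $N$ be a finite set of $n$ players.
A correspondence $\cP$ on $N$ describes how coalitions break up:
it selects a partition $\cP(A)$ of each $A\subseteq N$.
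Given a game $(N,v)$, the $\cP$-restricted game $(N,\overline{v})$
pays each coalition the total worth of its pieces:
\begin{equation}
\label{eqRestricted}
\overline{v}(A)=\sum_{F\in\cP(A)}v(F),\quad\textrm{for all } A\subseteq N.
\end{equation}
The model goes back to \citet{Myerson77}, whose correspondence $\cP_M$ divides $A$
into the connected components of the subgraph $G_A$ of a communication graph $G$.
When $G$ is weighted, the correspondence $\Pmin$ of \citet{GS12}
first deletes the minimum weight edges of $G_A$ and then takes components.
The correspondence $\tPmin$ of \citet{Skoda20} applies $\Pmin$ separately to each component of $G_A$.
For zero-normalized games, restrictions defined by the maximal feasible subsets
in a union stable system also have the form~(\ref{eqRestricted})
(see \citet{ABL01}, and \citet{Faigle89} for a related model).

A central question about a correspondence is whether it preserves increasing returns to cooperation.
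It has mostly been studied for convexity,
which guarantees a non-empty core containing the Shapley value \citep{Shapley71}.
The graphs for which convexity is inherited were determined
by \citet{NB91} for $\cP_M$,
by \citet{Skoda19} for $\Pmin$,
and by \citet{Skoda20} for $\tPmin$.
The last characterization consists of eight conditions on weighted stars, paths, cycles and pans.
In all three cases, convexity turns out to be inherited by every game
as soon as it is inherited by the unanimity games.

For an arbitrary correspondence, \citet{GS12} showed that all unanimity games have convex restricted games
exactly when $\cP(A\cap B)$ is always obtained by intersecting the blocks of $\cP(A)$ with those of $\cP(B)$.
We call this the Intersection Condition.
It does not ensure inheritance of convexity.
The general characterization of \citet{Skoda17}, which is the work closest to ours,
also has to exclude cyclic intersecting sequences of blocks,
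and it uses a second family of test games.
It is then natural to ask what the Intersection Condition does guarantee.

Convexity is the first level, $k=2$, of the hierarchy of $k$-monotone games of \citet{Choquet54}
(see \citet{Grabisch16}, and \citet{GT26} for recent polyhedral results).
In a convex game any two players are complements.
In a $3$-monotone game their complementarity moreover never decreases when other players arrive.
For example, $v(A)=(\sum_{i\in A}w_i)^q$ with $w_i\geq 0$ is $k$-monotone for every real $q\geq k-1$.
Games that are $k$-monotone for all $k$ are, up to an additive game, non-negative combinations of unanimity games.
For them the Intersection Condition suffices by linearity,
because it sends each unanimity game to a unanimity game or to zero
(compare \citet{Owen86} for trees).
We know of no earlier characterization for the levels in between.
One could expect each of them to bring a higher-dimensional analogue of the cyclic obstruction.

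We prove that no such obstruction exists.
Our main result, Theorem~\ref{thMain}, states that for every $k\geq 3$ and every correspondence $\cP$,
\begin{center}
\emph{$k$-monotonicity is inherited if and only if the Intersection Condition holds.}
\end{center}
In particular, a correspondence preserving convexity preserves the entire hierarchy,
and the three characterizations of graphs quoted above are valid for every $k\geq 2$.
For a correspondence known to preserve superadditivity,
inheritance at the levels $k\geq 3$ can be decided from $O(n^2)$ of its values.

We then return to convexity.
We identify, by a single inequality on four disjoint coalitions,
the largest class of convex games that is stable under addition of null players
and under all correspondences satisfying the Intersection Condition (Theorem~\ref{thSquare}).
It contains every convex game in which enlarging a coalition
leaves each pair of outside players with at least one third of its complementarity,
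and no smaller fraction works (Theorem~\ref{thThird}).
Thus cyclic intersecting sequences can only harm games in which some complementarity drops by more than two thirds.

The main result rests on a combinatorial statement (Proposition~\ref{propTiling}).
Given $k\geq 3$ partitions of a finite set,
the subsets split by all of them can be partitioned into Boolean intervals
whose least members have at most $k$ elements.
The bound $k+1$ is easy, but it loses one level of the hierarchy, and for $k=2$ this loss is real.
We gain the missing unit by reducing the problem to the eight vertices of a cube.
Partitions into intervals are a standard tool.
They correspond to Stanley decompositions in commutative algebra \citep{HVZ09},
and \citet{Ressel21} used set intervals to study higher-order monotonicity of compound set functions.
Preservation of $k$-monotonicity under composition of games,
an operation different from~(\ref{eqRestricted}), is also studied by \citet{LR25}.

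Section~\ref{secPrelim} fixes the notation and states the earlier results that we use.
Section~\ref{secMain} contains the characterization for $k\geq 3$ and its consequences.
Section~\ref{secConvex} deals with convexity,
and Section~\ref{secConclusion} lists some remaining questions.

\section{Preliminary definitions and results}
\label{secPrelim}

A \emph{game} $(N,v)$ is given by a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
A player $i$ is \emph{null} if $v(A\cup\{i\})=v(A)$ for all $A$.
For $\emptyset\neq S\subseteq N$, the \emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$
and $0$ elsewhere.
Every game has a unique expansion $v=\sum_{S\neq\emptyset}m(S)\,u_S$,
whose coefficients are the \emph{dividends} of $v$.
For a family $\cA$ of non-empty coalitions, we write $m(\cA)=\sum_{S\in\cA}m(S)$.

For $k\geq 2$ and $A_1,\ldots,A_k\subseteq N$, we set
\[
D_v(A_1,\ldots,A_k)=
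v\Big(\bigcup_{c=1}^k A_c\Big)
+\sum_{\emptyset\neq I\subseteq\{1,\ldots,k\}}(-1)^{|I|}\,v\Big(\bigcap_{c\in I}A_c\Big).
\]
The game is \emph{$k$-monotone} if this quantity is always non-negative,
and \emph{convex} if it is $2$-monotone.
A convex game is \emph{superadditive}: $v(A\cup B)\geq v(A)+v(B)$ for disjoint $A$ and $B$.
A property is \emph{inherited} under $\cP$ if $\overline{v}$ has it whenever $v$ does.

For $K\subseteq L$, the \emph{interval} $[K,L]$ is the family $\{S: K\subseteq S\subseteq L\}$,
and $K$ is its \emph{bottom}.
We use the following criterion of \citet{CJ89} (see also \citet{Grabisch16}).

\begin{theorem}
\label{thCJ}
Let $k\geq 2$.
A game $(N,v)$ is $k$-monotone if and only if $m([K,L])\geq 0$
for all $K\subseteq L\subseteq N$ with $2\leq |K|\leq k$.
\end{theorem}

It follows that $k$-monotone games are convex,
and that unanimity games are $k$-monotone for all $k$.

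Blocks of partitions are non-empty, and the partition of $\emptyset$ has no block.
Let $\pi$ be a partition of a set $B$.
Its restriction to $A\subseteq B$ is denoted by $\pi_{|A}$.
We say that $\pi$ \emph{covers} a non-empty set $S$ if some block of $\pi$ contains $S$,
and that $\pi$ \emph{splits} $S\subseteq B$ if $S$ meets at least two blocks.
For partitions $\pi_1,\ldots,\pi_k$ of $B$, we define
\[
\cS(\pi_1,\ldots,\pi_k)=\{S\subseteq B:\ \pi_c\textrm{ splits }S\textrm{ for all }c=1,\ldots,k\}.
\]
Given a correspondence $\cP$, the value $\overline{u_S}(A)$ is $1$ if $\cP(A)$ covers $S$, and $0$ otherwise.
By linearity,
\begin{equation}
\label{eqExpansion}
\overline{v}(A)=\sum_{\emptyset\neq S\subseteq N}m(S)\,\overline{u_S}(A).
\end{equation}

A correspondence is \emph{monotone} if, whenever $A\subseteq B$,
each block of $\cP(A)$ lies in a block of $\cP(B)$.
This is equivalent to inheritance of superadditivity \citep{GS12}.
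The correspondences $\cP_M$, $\Pmin$ and $\tPmin$ are monotone on every weighted graph \citep{GS12,Skoda20}.
The next result is due to \citet{Skoda17} for $\cP_M$ and $\Pmin$, and to \citet{Skoda20} for $\tPmin$.
It is needed only in Corollary~\ref{corGraphs}.

\begin{theorem}
\label{thSkoda}
Let $\cP$ be one of the correspondences $\cP_M$, $\Pmin$, $\tPmin$ of a weighted graph.
Convexity is inherited under $\cP$ if and only if
$\overline{u_S}$ is convex for all $\emptyset\neq S\subseteq N$.
\end{theorem}

\section{Inheritance of $k$-monotonicity for $k\geq 3$}
\label{secMain}

In this section $\cP$ is an arbitrary correspondence on $N$.
We begin with the condition of \citet{GS12}.

\medskip
\begin{mdframed}
\textbf{Intersection Condition.}
\itshape
For all $A,B\subseteq N$,
\[
\cP(A\cap B)=\{F\cap F':\ F\in\cP(A),\ F'\in\cP(B),\ F\cap F'\neq\emptyset\}.
\]
\end{mdframed}
\medskip

The right-hand side is a partition of $A\cap B$,
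and it covers exactly the sets covered by both $\cP(A)$ and $\cP(B)$.
Hence the condition says that
\begin{equation}
\label{eqMult}
\overline{u_S}(A\cap B)=\overline{u_S}(A)\,\overline{u_S}(B),\quad\textrm{for all }A,B\subseteq N,
\end{equation}
for every non-empty $S$.
Since a partition of a given set is determined by the pairs it covers,
it is enough to require~(\ref{eqMult}) for $|S|=2$.
The necessity of the condition is due to \citet{GS12}.
We include the argument to show that pairs suffice.

\begin{proposition}
\label{propNecessary}
If $\overline{u_S}$ is convex for all $S\subseteq N$ with $|S|=2$,
then the Intersection Condition holds.
\end{proposition}

\begin{proof}
Let $|S|=2$ and $f=\overline{u_S}$.
The game $f$ is superadditive and takes values in $\{0,1\}$, so it is non-decreasing.
Thus $f(A\cap B)=0$ if $f(A)=0$ or $f(B)=0$.
If $f(A)=f(B)=1$, convexity gives $f(A\cap B)\geq 2-f(A\cup B)\geq 1$.
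This proves~(\ref{eqMult}).
\end{proof}

The correspondences satisfying the condition have a simple description:
each absent player imposes a fixed partition on the others.

\begin{proposition}
\label{propStructure}
Let $\rho_0$ be a partition of $N$ and, for each $x\in N$, let $\rho_x$ be a partition of $N\setminus\{x\}$.
Let $\cP(A)$ be the coarsest common refinement of the restrictions to $A$
of $\rho_0$ and of all $\rho_x$ with $x\in N\setminus A$.
Then $\cP$ satisfies the Intersection Condition.
Conversely, every correspondence $\cP$ satisfying this condition arises in this way,
with $\rho_0=\cP(N)$ and $\rho_x=\cP(N\setminus\{x\})$.
\end{proposition}

\begin{proof}
The partition $\cP(A)$ covers $S$ if and only if
$S\subseteq A$, $\rho_0$ covers $S$, and $\rho_x$ covers $S$ for all $x\notin A$.
As $N\setminus(A\cap B)=(N\setminus A)\cup(N\setminus B)$, we get~(\ref{eqMult}).
For the converse, apply~(\ref{eqMult}) to $A=N\cap\bigcap_{x\notin A}(N\setminus\{x\})$.
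\end{proof}

We can now state the main result.

\begin{theorem}
\label{thMain}
Let $\cP$ be a correspondence on a finite set $N$, and let $k\geq 3$.
The following statements are equivalent.
\begin{enumerate}[1)]
\item $(N,\overline{v})$ is $k$-monotone for every $k$-monotone game $(N,v)$.
\item $(N,\overline{v})$ is convex for every $k$-monotone game $(N,v)$.
\item $(N,\overline{u_S})$ is convex for every $S\subseteq N$ with $|S|=2$.
\item $\cP$ satisfies the Intersection Condition.
\end{enumerate}
\end{theorem}

The substance of the theorem is that 4) implies 1).
Note that the partitions in Proposition~\ref{propStructure} are arbitrary,
so the proof cannot use any compatibility between them.
Our first lemma expresses the inequalities to be proved in terms of dividends.

\begin{lemma}
\label{lemFormula}
Assume the Intersection Condition.
Let $k\geq 2$, let $A_1,\ldots,A_k\subseteq N$, and let $A$ be their union.
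Let $\pi_c$ be the partition of $A$ formed by the blocks of $\cP(A_c)$ and the singletons of $A\setminus A_c$.
Then every game $v$, with dividends $m$, satisfies
\begin{equation}
\label{eqFormula}
D_{\overline{v}}(A_1,\ldots,A_k)=\sum_{B\in\cP(A)}m\big(\cS(\pi_{1|B},\ldots,\pi_{k|B})\big).
\end{equation}
\end{lemma}

\begin{proof}
By~(\ref{eqMult}), we have
$\overline{u_S}(\bigcap_{c\in I}A_c)=\overline{u_S}(A)\prod_{c\in I}\overline{u_S}(A_c)$
for $I\neq\emptyset$.
Hence~(\ref{eqExpansion}) gives
\[
D_{\overline{v}}(A_1,\ldots,A_k)=
\sum_{S\neq\emptyset}m(S)\,\overline{u_S}(A)\prod_{c=1}^k\big(1-\overline{u_S}(A_c)\big).
\]
The coefficient of $m(S)$ is $1$ if $S$ lies in a block $B$ of $\cP(A)$ and no $\cP(A_c)$ covers $S$.
It is $0$ otherwise.
A singleton of $A$ is covered by some $\cP(A_c)$ and is never split,
so it contributes to neither side of~(\ref{eqFormula}).
A set $S\subseteq B$ with $|S|\geq 2$ is not covered by $\cP(A_c)$ if and only if $\pi_{c|B}$ splits it.
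\end{proof}

We call a family of finite sets \emph{$k$-tileable} if it is a disjoint union, possibly empty,
of intervals whose bottoms have at most $k$ elements.
In view of Theorem~\ref{thCJ}, we have to show that the families in~(\ref{eqFormula}) are $k$-tileable.
Let $\cQ_d$ be the family of subsets of $\{0,1\}^d$ on which each of the $d$ coordinates takes both values.
The decisive case is that of $\cQ_3$.

\begin{lemma}
\label{lemCube}
The family $\cQ_3$ is $3$-tileable.
\end{lemma}

\begin{proof}
Write $\zero=(0,0,0)$ and $\one=(1,1,1)$.
Let $a_1,a_2,a_3$ be the unit vectors and let $b_i=\one-a_i$, with indices taken modulo $3$.
Coordinate $i$ equals $0$ on the first of the two sets
\begin{equation}
\label{eqFaces}
\{\zero,a_{i+1},a_{i+2},b_i\},\qquad\{\one,a_i,b_{i+1},b_{i+2}\},
\end{equation}
and $1$ on the second.
Thus $S\in\cQ_3$ if and only if $S$ meets all six sets~(\ref{eqFaces}).
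We show that the $21$ intervals of Table~\ref{tabCube} partition $\cQ_3$.
We shall use twice that a non-empty proper subset of $\mathbb{Z}/3\mathbb{Z}$
has exactly one element $i$ whose successor $i+1$ is outside the subset.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cllr}
\hline
Row & Bottom $K$ & Complement of $L$ & Sets in $[K,L]$\\
\hline
1 & $a_1,a_2,a_3$ & none & 32\\
2 & $a_i,b_i$ & $a_{i+1}$ & 32\\
3 & $a_i,a_{i+2},b_{i+2}$ & $a_{i+1},b_i$ & 8\\
4 & $a_i,a_{i+2},\one$ & $a_{i+1},b_i,b_{i+2}$ & 4\\
5 & $a_i,\zero,\one$ & $a_{i+1},a_{i+2},b_i$ & 4\\
6 & $\zero,b_{i+1},b_{i+2}$ & $a_{i+1},a_{i+2},b_i,\one$ & 2\\
7 & $b_1,b_2,b_3$ & $a_1,a_2,a_3$ & 4\\
8 & $\zero,\one,b_i$ & $a_1,a_2,a_3,b_{i+1}$ & 2\\
9 & $\zero,\one$ & $a_1,a_2,a_3,b_1,b_2,b_3$ & 1\\
\hline
\end{tabular}
\caption{The intervals $[K,L]$. Rows involving $i$ are taken for $i=1,2,3$.}
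\label{tabCube}
\end{table}

\medskip
\noindent\textbf{Case 1.} $S$ contains $a_1$, $a_2$ and $a_3$.
All such sets belong to $\cQ_3$, and they form Row~1.

\medskip
\noindent\textbf{Case 2.} $S$ contains one or two unit vectors.
There is a unique $i$ with $a_i\in S$ and $a_{i+1}\notin S$.
Three of the sets~(\ref{eqFaces}) contain $a_i$.
Looking at the other three, we see that $S\in\cQ_3$ if and only if $S$ meets each of
\[
\{\zero,a_{i+2},b_i\},\qquad\{\one,b_{i+2},b_i\},\qquad\{\one,a_{i+2},b_i,b_{i+1}\}.
\]
If $b_i\in S$, nothing more is required, and we get Row~2.
If $b_i\notin S$ and $a_{i+2}\in S$, the requirement is that $S$ contain $b_{i+2}$ or $\one$.
This gives Row~3 when $b_{i+2}\in S$, and Row~4 otherwise.
If $b_i,a_{i+2}\notin S$, the requirement is that $S$ contain $\zero$,
together with $\one$ or with both $b_{i+1}$ and $b_{i+2}$.
This gives Row~5 when $\one\in S$.
When $\one\notin S$, it gives the single set $R_i=\{a_i,\zero,b_{i+1},b_{i+2}\}$, which we keep aside.

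\medskip
\noindent\textbf{Case 3.} $S$ contains no unit vector.
Then $S\in\cQ_3$ if and only if $S$ meets $\{\zero,b_i\}$ and $\{\one,b_{i+1},b_{i+2}\}$ for all $i$.
If $b_1,b_2,b_3\in S$, nothing more is required, and we get Row~7.
Otherwise $S$ must contain $\zero$.
If also $\one\in S$, nothing more is required.
We then get Row~9 when $S$ contains none of $b_1,b_2,b_3$,
and otherwise Row~8 for the unique $i$ with $b_i\in S$ and $b_{i+1}\notin S$.
If $\one\notin S$, the requirement is that $S$ contain two of $b_1,b_2,b_3$,
that is, $S=R_i\setminus\{a_i\}$ for some $i$.

\medskip
The members of $\cQ_3$ not yet placed are the sets $R_i\setminus\{a_i\}$ and $R_i$.
They form the three intervals of Row~6.
\end{proof}

As a check, the table accounts for $32+3(32+8+4+4+2)+4+3\cdot 2+1=193$ sets,
and inclusion--exclusion gives $|\cQ_3|=255-6\cdot 15+12\cdot 3-8=193$.

The next two lemmas carry this tiling from the cube to three arbitrary partitions.

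\begin{lemma}
\label{lemPullback}
Let $\varphi:X\to Y$ be a map between finite sets.
If $\cA\subseteq 2^Y$ is $k$-tileable, then so is $\{S\subseteq X:\varphi(S)\in\cA\}$.
\end{lemma}

\begin{proof}
It suffices to treat one interval $\cA=[K,L]$ with $|K|\leq k$.
Order $X$ linearly.
A set $S$ with $\varphi(S)\in[K,L]$ meets $\varphi^{-1}(y)$ for each $y\in K$.
Let $x_y$ be the least element of $S\cap\varphi^{-1}(y)$.
The sets $S$ giving a prescribed choice of elements $x_y\in\varphi^{-1}(y)$ form the interval
\[
\Big[\ \{x_y:y\in K\},\ \ \varphi^{-1}(L\setminus K)\cup\bigcup_{y\in K}\{x\in\varphi^{-1}(y):x\geq x_y\}\ \Big],
\]
whose bottom has $|K|$ elements.
\end{proof}

\begin{lemma}
\label{lemCorner}
Let $\pi_1,\ldots,\pi_d$ be partitions of a finite set $B$.
There are finitely many subsets $B_p\subseteq B$ and maps $\varphi_p:B_p\to\{0,1\}^d$
such that $\cS(\pi_1,\ldots,\pi_d)$ is the disjoint union of the families
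\[
\cS_p=\{S\subseteq B_p:\varphi_p(S)\in\cQ_d\}.
\]
\end{lemma}

\begin{proof}
Number the blocks of each $\pi_c$, and let $f_c(x)$ be the number of the block of $\pi_c$ containing $x$.
For each tuple $p=(p_1,\ldots,p_d)$ of block numbers, set
\[
B_p=\{x\in B: f_c(x)\geq p_c\textrm{ for all }c\}.
\]
For $x\in B_p$, let coordinate $c$ of $\varphi_p(x)$ be $0$ if $f_c(x)=p_c$, and $1$ if $f_c(x)>p_c$.
A set $S\subseteq B$ belongs to $\cS_p$ if and only if it is non-empty and
\[
p_c=\min_{x\in S}f_c(x)<\max_{x\in S}f_c(x),\quad\textrm{for all }c.
\]
Hence $S$ belongs to exactly one family $\cS_p$ if every $\pi_c$ splits it, and to none otherwise.
\end{proof}

Each further partition costs one more element.

\begin{lemma}
\label{lemStep}
Let $\cA$ be a $k$-tileable family of non-empty subsets of $B$, and let $\pi$ be a partition of $B$.
The members of $\cA$ split by $\pi$ form a $(k+1)$-tileable family.
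\end{lemma}

\begin{proof}
Let $[K,L]$ be an interval of the tiling of $\cA$, so that $1\leq |K|\leq k$.
If $\pi$ splits $K$, it splits every member of $[K,L]$, and we keep the interval.
Otherwise $K$ lies in a block $F$ of $\pi$,
and $\pi$ splits $S\in[K,L]$ if and only if $S$ meets $L\setminus F$.
Write $L\setminus F=\{x_1,\ldots,x_r\}$, with $r\geq 0$.
Classifying these sets by the first $x_s$ they contain partitions them into the intervals
$[K\cup\{x_s\},\,L\setminus\{x_1,\ldots,x_{s-1}\}]$, $1\leq s\leq r$.
\end{proof}

\begin{proposition}
\label{propTiling}
Let $k\geq 3$ and let $\pi_1,\ldots,\pi_k$ be partitions of a finite set $B$.
Then $\cS(\pi_1,\ldots,\pi_k)$ is $k$-tileable.
If $B\subseteq N$ and $(N,v)$ is $k$-monotone, then $m(\cS(\pi_1,\ldots,\pi_k))\geq 0$.
\end{proposition}

\begin{proof}
For $k=3$, Lemma~\ref{lemCorner} writes the family as a disjoint union of families $\cS_p$,
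each of which is $3$-tileable by Lemmas~\ref{lemCube} and~\ref{lemPullback}.
The case $k>3$ follows by induction from Lemma~\ref{lemStep}.
The bottom of each interval belongs to the family, so it is split and has at least two elements.
By Theorem~\ref{thCJ}, the dividends of a $k$-monotone game have a non-negative sum over each interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Statement 1) implies 2) because $k$-monotone games are convex,
and 2) implies 3) because unanimity games are $k$-monotone.
Proposition~\ref{propNecessary} shows that 3) implies 4).
Assume 4), and let $v$ be $k$-monotone.
For any $A_1,\ldots,A_k\subseteq N$,
every term on the right-hand side of~(\ref{eqFormula}) is non-negative by Proposition~\ref{propTiling}.
Therefore $\overline{v}$ is $k$-monotone.
\end{proof}

We turn to the consequences of Theorem~\ref{thMain}.
Inheritance of convexity implies Statement 3), which gives the first one.

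\begin{corollary}
\label{corHierarchy}
If convexity is inherited under a correspondence, then so is $k$-monotonicity for every $k\geq 2$.
\end{corollary}

For monotone correspondences, inheritance is easy to test, and it can be restored in a canonical way when it fails.
We call $\cP'$ a \emph{coarsening} of $\cP$ if $\cP(A)$ refines $\cP'(A)$ for all $A$.

\begin{corollary}
\label{corTest}
Let $\cP$ be monotone and let $k\geq 3$.
For each pair $S$ covered by $\cP(N)$, set
\[
H(S)=\{x\in N:\ \cP(N\setminus\{x\})\textrm{ does not cover }S\}.
\]
\begin{enumerate}[1)]
\item $k$-monotonicity is inherited under $\cP$ if and only if $\cP(H(S))$ covers $S$ for every such pair.
This test uses at most $1+n+\binom{n}{2}$ values of $\cP$.
\item Among the coarsenings of $\cP$ under which $k$-monotonicity is inherited, there is a finest one.
It is the correspondence $\cP^*$ built in Proposition~\ref{propStructure}
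from $\rho_0=\cP(N)$ and $\rho_x=\cP(N\setminus\{x\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thMain}, inheritance may be replaced by the Intersection Condition throughout.

\textbf{1)} The set $H(S)$ is the intersection of $N$ and of the sets $N\setminus\{x\}$ whose partition covers $S$.
So~(\ref{eqMult}) implies that the test succeeds.
Conversely, assume that it succeeds.
By monotonicity, $\overline{u_S}=0$ for each pair $S$ not covered by $\cP(N)$.
Let $S$ be a pair covered by $\cP(N)$.
If $\cP(A)$ covers $S$, then so does $\cP(N\setminus\{x\})$ for all $x\notin A$, and thus $H(S)\subseteq A$.
If $H(S)\subseteq A$, then $\cP(A)$ covers $S$ by the test and monotonicity.
Hence $\overline{u_S}=u_{H(S)}$, and~(\ref{eqMult}) holds for all pairs.

\textbf{2)} By monotonicity, $\cP^*$ is a coarsening of $\cP$.
Let $\cP'$ be a coarsening of $\cP$ satisfying the Intersection Condition.
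It is built from $\cP'(N)$ and the partitions $\cP'(N\setminus\{x\})$,
which are coarser than $\rho_0$ and $\rho_x$ respectively.
So $\cP'$ is a coarsening of $\cP^*$.
\end{proof}

\begin{corollary}
\label{corGraphs}
For each of $\cP_M$, $\Pmin$ and $\tPmin$,
the class of weighted graphs for which $k$-monotonicity is inherited is the same for all $k\geq 2$,
and it can be recognized in polynomial time.
\end{corollary}

\begin{proof}
By Theorems~\ref{thSkoda} and~\ref{thMain}, inheritance is equivalent to the Intersection Condition for every $k\geq 2$.
The three correspondences are monotone and can be evaluated in polynomial time,
so Corollary~\ref{corTest} applies.
\end{proof}

Thus the eight conditions of \citet{Skoda20} characterize inheritance under $\tPmin$ at every level of the hierarchy.
The corollary also answers the complexity question raised at the end of that paper.

Proposition~\ref{propTiling} can finally be read as a statement about functions on partitions,
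the global games of \citet{GL91}.
Let $\Pi(N)$ be the lattice of partitions of $N$, finer partitions being smaller.
As in \citet{Barthelemy00} and \citet{Grabisch09}, a function $h$ on $\Pi(N)$ is $k$-monotone if
\begin{equation}
\label{eqLattice}
h\Big(\bigvee_{c=1}^k\pi_c\Big)
+\sum_{\emptyset\neq I\subseteq\{1,\ldots,k\}}(-1)^{|I|}\,h\Big(\bigwedge_{c\in I}\pi_c\Big)\geq 0
\end{equation}
for all $\pi_1,\ldots,\pi_k\in\Pi(N)$.

\begin{corollary}
\label{corLattice}
Let $k\geq 3$.
A game $(N,v)$ is $k$-monotone if and only if
the function $h_v(\pi)=\sum_{F\in\pi}v(F)$ is non-decreasing and $k$-monotone on $\Pi(N)$.
\end{corollary}

\begin{proof}
The value $h_v(\pi)$ is the sum of the dividends of the sets covered by $\pi$.
A meet of partitions covers $S$ exactly when each of them does.
Expanding as in Lemma~\ref{lemFormula}, we find that the left-hand side of~(\ref{eqLattice}) for $h_v$ is
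$\sum_B m(\cS(\pi_{1|B},\ldots,\pi_{k|B}))$, where $B$ ranges over the blocks of the join.
If $v$ is $k$-monotone, this is non-negative by Proposition~\ref{propTiling},
and $h_v$ is non-decreasing by superadditivity.

Conversely, let $K\subseteq L$ with $2\leq|K|\leq k$.
If $|L|=2$, then $m([K,L])=m(L)$ is the increase of $h_v$ when the two singletons of $L$ are merged,
so it is non-negative.
If $|L|\geq 3$, take for each $x\in K$ the partition formed by $L\setminus\{x\}$ and singletons,
with repetitions to reach $k$ partitions.
Their join consists of $L$ and singletons, and the subsets of $L$ split by all of them form $[K,L]$.
Hence~(\ref{eqLattice}) gives $m([K,L])\geq 0$, and Theorem~\ref{thCJ} applies.
\end{proof}

\section{Inheritance of convexity under the Intersection Condition}
\label{secConvex}

For $k=2$, \citet{Skoda17} determined which correspondences are safe for all convex games.
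We now determine which games are safe for all correspondences satisfying the Intersection Condition,
null players being allowed.
For pairwise disjoint, possibly empty, coalitions $W,X,Y,Z$, we set
\begin{align*}
\square v(W,X,Y,Z)={}&v(W\cup X\cup Y\cup Z)+v(W)+v(X)+v(Y)+v(Z)\\
&-v(W\cup X)-v(X\cup Y)-v(Y\cup Z)-v(Z\cup W).
\end{align*}

\begin{mdframed}
\textbf{Square Condition.}
\itshape
For all pairwise disjoint $W,X,Y,Z\subseteq N$,
\[
\square v(W,X,Y,Z)\geq 0.
\]
\end{mdframed}
\medskip

This is a condition on the game.
Its instances with $Z=\emptyset$ are exactly the convexity inequalities.
The following construction shows why it is needed.

\begin{proposition}
\label{propSquareNecessary}
Let $W,X,Y,Z\subseteq N$ be pairwise disjoint, with union $U$,
and let $s,t\in N\setminus U$ be distinct null players of $v$.
There is a correspondence satisfying the Intersection Condition for which
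\[
D_{\overline{v}}(U\cup\{s\},U\cup\{t\})=\square v(W,X,Y,Z).
\]
\end{proposition}

\begin{proof}
We apply Proposition~\ref{propStructure}, discarding empty blocks.
Let $\rho_s$ consist of $W\cup X$, $Y\cup Z$ and singletons.
Let $\rho_t$ consist of $X\cup Y$, $Z\cup W$ and singletons.
Let $\rho_0$ and every other $\rho_x$ have a single block.
Then
\begin{align*}
\cP(U\cup\{s,t\})&=\{U\cup\{s,t\}\},&
\cP(U\cup\{t\})&=\{W\cup X,\,Y\cup Z,\,\{t\}\},\\
\cP(U)&=\{W,X,Y,Z\},&
\cP(U\cup\{s\})&=\{X\cup Y,\,Z\cup W,\,\{s\}\}.
\end{align*}
The identity follows, since $s$ and $t$ are null.
\end{proof}

For a game $(N,v)$, let $N^+=N\cup\{s,t\}$, where $s$ and $t$ are new players,
and let $v^+(A)=v(A\cap N)$ for $A\subseteq N^+$.

\begin{theorem}
\label{thSquare}
For a game $(N,v)$, the following statements are equivalent.
\begin{enumerate}[1)]
\item $v$ satisfies the Square Condition.
\item The restricted game of $v^+$ is convex for every correspondence on $N^+$ satisfying the Intersection Condition.
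\end{enumerate}
If they hold, then for every correspondence on $N$ satisfying the Intersection Condition,
$\overline{v}$ satisfies the Square Condition, and in particular is convex.
\end{theorem}

\begin{proof}
Proposition~\ref{propSquareNecessary}, applied to $v^+$, shows that 2) implies 1).

For the converse, note that $v^+$ satisfies the Square Condition whenever $v$ does.
It is therefore enough to prove the following claim, for any player set:
if $v$ satisfies the Square Condition and $\cP$ satisfies the Intersection Condition, then $\overline{v}$ is convex.
By Lemma~\ref{lemFormula} with $k=2$ and Lemma~\ref{lemCorner} with $d=2$,
each $D_{\overline{v}}(A_1,A_2)$ is a sum of terms $m(\cS_p)$.
Fix one of them, and let $W,X,Y,Z$ be the inverse images under $\varphi_p$ of $(0,0)$, $(0,1)$, $(1,1)$, $(1,0)$.
Then $\cS_p$ consists of the subsets of $B_p$ split by both
$\{W\cup X,Y\cup Z\}$ and $\{X\cup Y,Z\cup W\}$.
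The meet of these two partitions is $\{W,X,Y,Z\}$, empty blocks being discarded.
Inclusion--exclusion now gives $m(\cS_p)=\square v(W,X,Y,Z)\geq 0$, which proves the claim.

Finally, assume 1) and let $\cP$ satisfy the Intersection Condition on $N$.
Extend it to $N^+$ by letting $\cP^+(A)$ consist of the blocks of $\cP(A\cap N)$ and the singletons of $A\setminus N$.
Then $\cP^+$ satisfies the Intersection Condition, and the $\cP^+$-restricted game of $v^+$ is $(\overline{v})^+$.
Let $\cP'$ be any correspondence on $N^+$ satisfying the Intersection Condition.
Restricting a game by $\cP^+$ and then by $\cP'$ amounts to restricting it by
\[
\mathcal{R}(A)=\bigcup_{F\in\cP'(A)}\cP^+(F).
\]
Both steps preserve $3$-monotonicity by Theorem~\ref{thMain}.
By the same theorem, $\mathcal{R}$ satisfies the Intersection Condition.
Thus the $\cP'$-restricted game of $(\overline{v})^+$, which is the $\mathcal{R}$-restricted game of $v^+$, is convex by 2).
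So $\overline{v}$ satisfies 2), and hence 1).
\end{proof}

In other words, the games satisfying the Square Condition form the largest class of convex games
that is closed under adding null players
and under restriction by correspondences satisfying the Intersection Condition.

To locate this class between $3$-monotonicity and convexity, we use the \emph{complementarity}
of two distinct players $i,j$ at a coalition $A\subseteq N\setminus\{i,j\}$:
\[
\Delta_{ij}v(A)=v(A\cup\{i,j\})-v(A\cup\{i\})-v(A\cup\{j\})+v(A).
\]
For $0\leq\gamma\leq 1$, we call a game \emph{$\gamma$-persistent} if it is convex and
\begin{equation}
\label{eqPersistent}
\Delta_{ij}v(B)\geq\gamma\,\Delta_{ij}v(A),
\quad\textrm{for all }i\neq j\textrm{ and }A\subseteq B\subseteq N\setminus\{i,j\}.
\end{equation}
The $0$-persistent games are the convex games.
For $x\notin A\cup\{i,j\}$, we have
\[
\Delta_{ij}v(A\cup\{x\})-\Delta_{ij}v(A)=m\big([\{i,j,x\},A\cup\{i,j,x\}]\big).
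\]
By Theorem~\ref{thCJ}, the $1$-persistent games are therefore the $3$-monotone games.

\begin{theorem}
\label{thThird}
Let $0\leq\gamma\leq 1$.
\begin{enumerate}[1)]
\item If $\gamma\geq 1/3$, every $\gamma$-persistent game satisfies the Square Condition.
In this case, a correspondence gives convex restricted games for all $\gamma$-persistent games
if and only if it satisfies the Intersection Condition.
\item If $\gamma<1/3$ and $n\geq 6$, there are a $\gamma$-persistent game on $N$
and a correspondence satisfying the Intersection Condition whose restricted game is not convex.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1)} Let $v$ be $\gamma$-persistent.
For pairwise disjoint coalitions $X,Y,C$, set
\[
J(X,Y\mid C)=v(X\cup Y\cup C)-v(X\cup C)-v(Y\cup C)+v(C).
\]
If $X=\{x_1,\ldots,x_r\}$ and $Y=\{y_1,\ldots,y_q\}$, telescoping gives
\[
J(X,Y\mid C)=\sum_{a=1}^r\sum_{b=1}^q
\Delta_{x_ay_b}v\big(C\cup\{x_1,\ldots,x_{a-1}\}\cup\{y_1,\ldots,y_{b-1}\}\big).
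\]
Applying~(\ref{eqPersistent}) and convexity term by term, we obtain
\begin{equation}
\label{eqJ}
J(X,Y\mid C)\geq\gamma\,J(X,Y\mid\emptyset)\geq 0.
\end{equation}
Now let $W,X,Y,Z$ be pairwise disjoint,
and put $\alpha=J(W,Y\mid\emptyset)$ and $\beta=J(X,Z\mid\emptyset)$.
Direct expansion shows that
\[
\square v(W,X,Y,Z)=J(W,Y\mid X\cup Z)+J(X,Z\mid W)+J(X,Z\mid Y)-\beta.
\]
By~(\ref{eqJ}), this is at least $\gamma\alpha+(2\gamma-1)\beta$.
A cyclic shift of $W,X,Y,Z$ leaves $\square v$ unchanged and exchanges $\alpha$ and $\beta$.
So the same quantity is also at least $\gamma\beta+(2\gamma-1)\alpha$.
Adding the two bounds yields
\[
2\,\square v(W,X,Y,Z)\geq(3\gamma-1)(\alpha+\beta)\geq 0.
\]
Hence the Square Condition holds, and the Intersection Condition is sufficient by Theorem~\ref{thSquare}.
It is necessary by Proposition~\ref{propNecessary}, because unanimity games are $\gamma$-persistent.

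\textbf{2)} Choose a set $T\subseteq N$ of four players, and let $v(A)=f(|A\cap T|)$ with
\[
f(0)=f(1)=0,\qquad f(2)=1,\qquad f(3)=2+\gamma,\qquad f(4)=3+3\gamma.
\]
For $i,j\in T$, the complementarity $\Delta_{ij}v(A)$ is $1$ if $A\cap T=\emptyset$, and $\gamma$ otherwise.
For all other pairs it is $0$.
Hence $v$ is $\gamma$-persistent.
If $W,X,Y,Z$ are the four singletons of $T$, then
\[
\square v(W,X,Y,Z)=f(4)-4f(2)=3\gamma-1<0.
\]
There are at least two players outside $T$, and they are null.
Proposition~\ref{propSquareNecessary} provides the required correspondence.
\end{proof}

For $\gamma=0$, the game in the last proof is one of the test games of \citet{Skoda17},
and the blocks form a cycle of the kind excluded there.
This example confirms that Theorem~\ref{thMain} and Proposition~\ref{propTiling} both fail for $k=2$.

\section{Conclusion}
\label{secConclusion}

Together with the characterization of \citet{Skoda17} for $k=2$,
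Theorem~\ref{thMain} settles inheritance of $k$-monotonicity
for all partition correspondences on a finite set and all $k\geq 2$.
Only two classes of correspondences occur.
The larger one is common to all $k\geq 3$ and is described explicitly by Proposition~\ref{propStructure}.
Under any correspondence of this class, a $1/3$-persistent game has a convex restricted game,
whose core is therefore non-empty and contains its Shapley value.

Two questions remain.
For $0<\gamma<1/3$, we do not know which correspondences give convex restricted games for all $\gamma$-persistent games.
An answer would interpolate between the cyclic condition and the Intersection Condition.
One may also ask when a restriction raises the order of monotonicity,
that is, when it sends all $k$-monotone games to $l$-monotone games for some $l>k$.
Lemma~\ref{lemFormula} suggests approaching this problem through tilings of the sets split by $l$ partitions,
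with bottoms of at most $k$ elements.

\end{document}
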